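# Partial Data Extraction via Noisy Quantum Histogram Queries: Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the extraction of an $n$-item categorical data set from histogram queries asked in quantum superposition. Each response is perturbed by arbitrary noise of magnitude at most $\delta$, and the analyst may mislabel $k$ items. Classically, $\Omega(n/\log n)$ queries are needed. One quantum query suffices without noise, but that method already fails at $\delta=1$. We show that for binary data with $\delta\to\infty$ and $\delta=O(\sqrt k)$, the quantum query complexity is $\Theta(\delta)$, regardless of $n$. For $\delta^{3/2}\ll k\ll\delta^2$, it is $\max\{\delta,e^{2\delta^2/k}\}^{1+o(1)}$. Hence the cost stays nearly linear in $\delta$ until a sharp transition at $k\approx2\delta^2/\ln\delta$. Achievability rests on a smoothing of the responses that keeps the signal and bounds the total influence of the noise, and on a search for rare subcubes where the curator must reveal the remaining error. The converses follow from hybrid arguments.**

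## I. Introduction

A curator who releases histograms of subsets of a data set usually perturbs them, so that individual items cannot be read off. Chen and Wang [1] asked how many such queries an analyst needs to recover all but $k$ of the $n$ items under noise of magnitude $\delta$. They found that $\Theta(n/\log n)$ queries are necessary and sufficient when $\delta$ is below roughly $\sqrt k$. When $\delta$ exceeds $\sqrt k$ by a power of $n$, no polynomial number suffices.

Both conclusions concern classical queries. An analyst with coherent access to the response mechanism can ask for a superposition of subsets. Without noise, a single such query reveals the whole data set [4]. However, that algorithm reads only the parities of the counts, and the curator defeats it by rounding every count to an even number. This raises a natural question: does a little noise restore the classical cost, and if not, how much protection does noise of magnitude $\delta$ buy?

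In this paper we characterize the optimal quantum query complexity $T_n^{\mathsf q}$. For binary data, $k\le(1-\epsilon)n/2$ and $\delta\to\infty$, our results are as follows.

1) If $\delta=O(\sqrt k)$, then $T_n^{\mathsf q}=\Theta(\delta)$. There is no dependence on $n$, not even a logarithmic one.
2) If $\delta^{3/2}\ll k\ll\delta^2$, then $T_n^{\mathsf q}=\max\{\delta,e^{2\delta^2/k}\}^{1+o(1)}$.

For achievability, we put an averaged response into the phase of a quantum state. The noise in this phase can still be of order $\delta$, so the state can be nearly orthogonal to the noiseless one. We show that measuring it nevertheless mislabels only $O(\delta^2)$ items. To go further, we use Grover search to find a subcube of queries on which the responses correlate with the remaining error. For the converse, we exhibit one curator for each term of the maximum.

*Related Works:* Reconstruction from noisy counts goes back to Dinur and Nissim [3]. Li and Wang [2] sharpened the classical bounds of [1] and gave explicit constructions. The one-query algorithm of Terhal and Smolin [4] is an instance of the Bernstein–Vazirani algorithm [5]. Its robust version [6] needs responses that correlate with the true parity. The closest result we know is by Grilo, Kerenidis and Zijlstra [7], who learn a linear function under bounded noise from quantum samples. Their coefficients range over a field much larger than the noise, whereas ours are $0$ or $1$ and exact recovery is impossible. Noisy quantum queries to single bits are treated in [8]. General bounds for quantum gradient and mean estimation [10], [11], which build on Jordan's algorithm [9], grow with the square root of the dimension. To our knowledge, quantum histogram queries with adversarial noise have not been studied.

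We borrow several tools: the conversion of a mean into a phase [10], self-correction of linear functions [12], derivatives as averages over random restrictions [13], and iterative correction of a fractional data set [14]. The lower bounds adapt the hybrid method [15], and the first is a version of Belovs's Hellinger bound [16].

*Notations:* Let $[n]=\{1,\dots,n\}$ and $\lambda\triangleq\delta^2/k$. For $f:\{\pm1\}^n\to\mathbb R$, let $\hat f(U)$ denote its Fourier coefficients, and let $D_jf=\frac12(f|_{a_j=1}-f|_{a_j=-1})$. Expectations over $a$ are uniform unless stated otherwise. We use the standard identities $\mathbb E D_jf=\hat f(\{j\})$ and $\sum_j\mathbb E(D_jf)^2=\sum_U|U|\hat f(U)^2$ [17].

## II. Problem Formulation

### A. Data Set, Queries, and Responses

The data set is $x\in\{0,1\}^n$, and a query is the indicator $q\in\{0,1\}^n$ of a subset of items. Larger alphabets are treated in Section VI. The parameters $k$ and $\delta$ are positive integers that may depend on $n$.

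*Definition 2.1 (Response Table):* A function $y:\{0,1\}^n\to\mathbb Z$ is a *$\delta$-table* for $x$ if $|y(q)-q^\top x|\le\delta$ for all $q$.

*Definition 2.2 (Quantum Histogram Query):* A query to $y$ is one application of the unitary
$$|q,b\rangle\mapsto|q,\ b+y(q)\bmod(n+2\delta+1)\rangle .$$

The table is arbitrary but fixed, and the curator does not measure the query. Between queries, the analyst may perform any quantum operation that does not depend on $y$.

### B. Criterion of Data Extraction

*Definition 2.3 (Optimal Quantum Query Complexity):* $T_n^{\mathsf q}(k,\delta)$ is the least $T$ for which some $T$-query algorithm has the following property. For every $x$ and every $\delta$-table for $x$, its output is within Hamming distance $k$ of $x$ with probability at least $2/3$.

## III. Main Results

### A. Achievability

*Theorem 3.1 (Achievability below the Square-Root Boundary):* If $k\ge40\delta^2$, then $T_n^{\mathsf q}(k,\delta)=O(\delta)$, with an absolute constant.

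*Theorem 3.2 (Achievability beyond the Boundary):* For every $\eta>0$ there is a constant $C$ such that, whenever $C\delta^{3/2}\le k\le40\delta^2$,
$$T_n^{\mathsf q}(k,\delta)\le C\left(\lambda^9\delta+e^{(2+\eta)\lambda}\right).$$

Both theorems are proved in Section IV.

### B. Lower Bounds on Query Complexity

*Theorem 3.3 (Precision Lower Bound):* If $k\le(1-\epsilon)n/2$ with $\epsilon>0$, then
$$T_n^{\mathsf q}(k,\delta)\ge\Big(\frac{2\epsilon^2}3-\frac1n\Big)\frac{\delta+1}\pi .$$

*Theorem 3.4 (Search Lower Bound):* If $n\ge2k+10\sqrt k+2$, then
$$T_n^{\mathsf q}(k,\delta)\ge\frac19\exp\Big(\frac{4\delta^2}{2k+10\sqrt k+5}\Big).$$

Both theorems are proved in Section V.

### C. Fundamental Limit

*Corollary 3.1 (Fundamental Limit of Quantum Query Complexity):* Suppose that $\delta\to\infty$, $\delta^{3/2}=o(k)$, and $k\le(1-\epsilon)n/2$ for a fixed $\epsilon>0$.

- If $\lambda=O(1)$, then $T_n^{\mathsf q}=\Theta(\delta)$.
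- If $\lambda\to\infty$, then $\ln T_n^{\mathsf q}=(1+o(1))\max\{\ln\delta,\,2\lambda\}$.

*Proof.* Combine the four theorems. In the second case, use $\ln\lambda=o(\lambda)$ and let $\eta\to0$. ■

*Remark 3.1:* For $k\sim\delta^2/(\gamma\ln\delta)$ with $\gamma$ fixed, the complexity is $\delta^{\max\{1,2\gamma\}+o(1)}$. In the range of the corollary, polynomially many queries in $n$ suffice if and only if $\delta=O(\sqrt{k\log n})$. Thus the boundary $\delta\approx\sqrt k$ of [1] survives quantum access, while the cost below it no longer depends on $n$.

*Remark 3.2:* For $k=O(\delta^{3/2})$ we do not establish matching bounds. We also do not know whether the factor $\lambda^9$ can be removed.

## IV. Achievability via Smoothed Phase States

For $a\in\{\pm1\}^n$, two queries give
$$Y(a)\triangleq y\big(\tfrac{\mathbf 1+a}2\big)-y\big(\tfrac{\mathbf 1-a}2\big)=a^\top x+\nu(a),\qquad|\nu(a)|\le2\delta. \tag{1}$$
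Note that $Y(-a)=-Y(a)$.

### A. Smoothing and Phase States

Given a coloring $c\in[3]^n$, let $a^{(l)}$ be $a$ with the signs of the coordinates of color $l$ reversed. Every coordinate is reversed exactly once, so
$$a^{(1)}+a^{(2)}+a^{(3)}=a. \tag{2}$$
For a uniformly random coloring, define $\mathcal Sf(a)\triangleq\mathbb E_c\sum_{l=1}^3f(a^{(l)})$.

*Lemma 4.1:* The operator $\mathcal S$ fixes the function $a\mapsto a^\top x$. Moreover, for every $f$,
$$\mathbb E D_j\mathcal Sf=\hat f(\{j\}),\qquad\sum_j\mathbb E(D_j\mathcal Sf)^2\le\mathbb Ef^2 .$$

*Proof.* In $a^{(l)}$ the signs are reversed independently with probability $1/3$. Hence $\mathcal S$ multiplies $\hat f(U)$ by $3^{1-|U|}$. The claims follow from $|U|\,9^{1-|U|}\le1$ and Parseval's identity. ■

For $F:\{\pm1\}^n\to\mathbb R$, define the *phase state* $|F\rangle\triangleq2^{-n/2}\sum_ae^{\mathrm iF(a)}|a\rangle$.

*Lemma 4.2:* One copy of $|F\rangle$ yields either of the following, at the analyst's choice:

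1) a *flag vector* in $\{0,1\}^n$ whose $j$-th entry has mean $\mathbb E\sin^2(D_jF)$;
2) a *sign vector* in $\{\pm1\}^n$ whose $j$-th entry has mean $\mathbb E\sin(2D_jF)$.

*Proof.* Let $|\chi_t\rangle=(e^{\mathrm it}|{+1}\rangle+e^{-\mathrm it}|{-1}\rangle)/\sqrt2$, so that $\langle\chi_s|\chi_t\rangle=\cos(t-s)$. The reduced state of qubit $j$ is the uniform mixture of the states $|\chi_{D_jF(a)}\rangle$. For flags, measure every qubit in the basis $\{\chi_0,\chi_{\pi/2}\}$. For signs, use the basis $\{\chi_{\pi/4},\chi_{-\pi/4}\}$. ■

*Lemma 4.3 (cf. [10]):* Suppose that $g(a,c)\in[-\beta,\beta]$ is computable with $O(1)$ queries. Then the map $|a\rangle\mapsto e^{\mathrm i\mathbb E_cg(a,c)}|a\rangle$ can be implemented to error $\xi$ with $O(\beta+\log(2/\xi))$ queries.

*Proof.* Prepare the uniform superposition over $c$ and compute $g$. Rotate an ancilla so that its amplitude on $|0\rangle$ is $g/\beta$. Then uncompute $g$ and undo the preparation of $c$. The block of this unitary in which all ancillas are zero is the diagonal matrix $A$ with entries $\mathbb E_cg(a,c)/\beta$.

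Given a unitary with a Hermitian block $A$, Hamiltonian simulation [18], [19] implements $e^{\mathrm i\beta A}$ to error $\xi$ with $O(\beta+\log(2/\xi))$ controlled uses of that unitary and its inverse. ■

### B. Proof of Theorem 3.1

Let $F=\frac\pi2\mathcal SY$. Then $F(a)=\frac\pi2Y(a)+\mathbb E_cg(a,c)$, where
$$g(a,c)=\frac\pi2\Big(\sum_{l=1}^3Y(a^{(l)})-Y(a)\Big).$$
By (2), the data set cancels from $g$, so $|g|\le4\pi\delta$ however large $n$ is. The phase $\frac\pi2Y(a)$ costs $O(1)$ queries. By Lemma 4.3, we can therefore prepare $|F\rangle$ to error $1/12$ with $O(\delta)$ queries.

Output the flag vector $\hat x$. By (1) and Lemma 4.1, $D_jF=\frac\pi2(x_j+D_j\mathcal S\nu)$. For the exact state and either value of $x_j$, Lemma 4.2 gives
$$\mathbb P(\hat x_j\ne x_j)=\mathbb E\sin^2\big(\tfrac\pi2D_j\mathcal S\nu\big).$$
Hence
$$\mathbb E\|\hat x-x\|_1\le\frac{\pi^2}4\sum_j\mathbb E(D_j\mathcal S\nu)^2\le\frac{\pi^2}4\,\mathbb E\nu^2\le\pi^2\delta^2. \tag{3}$$
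By Markov's inequality, the failure probability is at most $\pi^2/40+1/12<1/3$. ■

### C. Proof of Theorem 3.2

Fix $\eta\in(0,1/10]$. Here and in the appendices, $O(\eta)$ hides an absolute constant, while other constants may depend on $\eta$. Note that $\lambda\ge1/40$. Set
$$r^2=\frac{(1-\eta)k}2,\qquad B^2=\frac{80\delta^2}\eta,\qquad\theta=\frac{\eta k}{200\delta}.$$
Then $B/\theta=\Theta(\lambda)$. For $C$ large enough, the assumption $k\ge C\delta^{3/2}$ gives
$$25\delta/k\le\eta,\qquad\theta^2\ge5000B. \tag{4}$$

*Claim 4.1:* With $O(\lambda^9\delta+e^{(2+O(\eta))\lambda})$ queries one can find $\mu\in[0,1]^n$ such that, with probability at least $1-\eta$,
$$\|x-\mu\|_2\le r\quad\text{and}\quad\|x-\mu\|_1\le B^2 .$$

To prove the claim, obtain $\hat x$ as in Section IV-B, and let
$$\mathcal K=\{\mu\in[0,1]^n:\|\mu-\hat x\|_1\le B^2/2\}.$$
For now, treat all phase states as exact. By (3), $x\in\mathcal K$ except with probability $\eta/4$, and we assume this from here on.

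We start at $\mu=\hat x$ and improve $\mu$ within $\mathcal K$. The error $z=x-\mu$ always satisfies
$$\|z\|_\infty\le1,\qquad\|z\|_2^2\le\|z\|_1\le B^2 .$$
Define the residual and its sign, with $\operatorname{sgn}0=0$:
$$R(a)=Y(a)-a^\top\mu=a^\top z+\nu(a),\qquad h(a)=\operatorname{sgn}R(a).$$

A *restriction* is a vector $\rho\in\{-1,0,1\}^n$, whose zeros mark the free coordinates. Let $h_\rho(a)$ be the value of $h$ at the point obtained by filling the zeros of $\rho$ from $a$. Define
$$w_\rho=\big(\hat h_\rho(\{j\})\big)_{j\in[n]},\qquad\Gamma(\rho)=w_\rho^\top z .$$
By Parseval's identity, $\|w_\rho\|_2\le1$. Let $P_0$ be the law under which the $\rho_j$ are independent, equal to $0$ with probability $\eta$, and uniform signs otherwise.

The next three lemmas show that restrictions with large $\Gamma$ exist, can be recognized, and lead to progress. They are proved in Appendices A–C.

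*Lemma 4.4:* If $\|z\|_2\ge r$, then $P_0\{\Gamma\ge2\theta\}\ge p$, where $p=c_\eta e^{-(4+O(\eta))\lambda}$ and $c_\eta>0$ depends only on $\eta$.

*Lemma 4.5:* Given $\rho$, one can estimate $\Gamma(\rho)$ within $\theta/3$, with probability at least $3/4$, using $O(\lambda^2\ln(2\delta))$ classical queries.

*Lemma 4.6:* Let $N=\lceil16B^4/\theta^4\rceil$, and suppose that $\Gamma(\rho)\ge\theta$. From $N+1$ copies of $|\frac\theta2\mathcal Sh_\rho\rangle$ one can obtain $\mu'\in\mathcal K$ with
$$\mathbb E\|x-\mu'\|_2^2\le\|z\|_2^2-\frac{\theta^2}{4N}.$$

*Search.* Call $\rho$ *useful* if $\Gamma(\rho)\ge\theta$. A *trial* draws $\rho\sim P_0$, runs the estimator of Lemma 4.5 $O(\ln(1/p))$ times, and accepts if the median is at least $3\theta/2$. With enough repetitions, the probability of accepting a restriction that is not useful is at most $p^3$. If $\|z\|_2\ge r$, the trial accepts with probability at least $p/2$.

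Write the acceptance probability as $\sin^2\vartheta$. Then $t$ rounds of amplitude amplification [20] multiply the probability of every accepted outcome by
$$\frac{\sin^2((2t+1)\vartheta)}{\sin^2\vartheta}\le(2t+1)^2 .$$
A *search* tries $t=0,1,2,4,\dots$, up to the first power of two exceeding $p^{-1/2}$, and repeats each value $O(\ln(1/p))$ times. It returns an accepted restriction if it sees one.

If $\sin^2\vartheta\ge p/2$, one of these values has $(2t+1)\vartheta\in[\pi/6,\pi/2]$, and so succeeds with probability at least $1/4$ per repetition. Say that a search *errs* if it returns a restriction that is not useful, or returns nothing although $\|z\|_2\ge r$. This has probability at most $p+O(p^2\ln(1/p))=O(p)$.

*Descent.* Alternate searches with the update of Lemma 4.6. Stop when a search returns nothing, or after
$$L=\Big\lceil\frac{16NB^2}{\eta\theta^2}\Big\rceil=O(\lambda^6)$$
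updates. After decreasing $c_\eta$ if necessary, the probability that some search errs is at most $\eta/4$.

Until a search errs, each update lowers the nonnegative quantity $\|z\|_2^2\le B^2$ by at least $\theta^2/(4N)$ in conditional expectation. The expected number of such updates is therefore at most $4NB^2/\theta^2$, and their number reaches $L$ with probability at most $\eta/4$. Outside these two events, we stop with $\|z\|_2<r$.

At most $L(N+1)+1=O(\lambda^{10})$ phase states are used. We prepare them with errors that sum to at most $\eta/4$. The total failure probability is then at most $\eta$.

*Cost.* The initial state costs $O(\delta)$ queries. By Lemma 4.3, each state for an update costs $O(\theta+\ln(2+\lambda))=O(\delta/\lambda)$ queries, which gives $O(\lambda^9\delta)$ in total.

The searches cost
$$O\big(L\,p^{-1/2}\ln^2(1/p)\,\lambda^2\ln(2\delta)\big)=O(X\ln(2\delta)),\qquad X=e^{(2+O(\eta))\lambda}.$$
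If $X\le\sqrt\delta$, this is $O(\delta)$. Otherwise $\ln(2\delta)=O(\lambda)$, and this factor is absorbed into the exponential. This proves Claim 4.1.

*Rounding.* Round each $\mu_j$ to the nearest multiple $\tilde\mu_j$ of $1/J$, where $J$ is a positive integer. Since $x_j$ lies on this grid, $|\tilde\mu_j-\mu_j|\le\min\{|z_j|,1/(2J)\}$. Therefore
$$\|x-\tilde\mu\|_2^2\le\|z\|_2^2+\frac{3\|z\|_1}{2J}\le r^2+\frac{3B^2}{2J}. \tag{5}$$
Group the items by the value of $\tilde\mu_j$. Query each of the at most $J+1$ nonempty groups, and give all its items the majority label indicated by the response.

A group with $n_0$ zeros and $n_1$ ones incurs at most $\min\{n_0,n_1\}+2\delta$ errors. Its contribution to the left side of (5) is at least
$$\frac{n_0n_1}{n_0+n_1}\ge\frac12\min\{n_0,n_1\}.$$
The total number of errors is thus at most
$$(1-\eta)k+3B^2/J+2\delta(J+1).$$
For $J=\lceil\sqrt\delta\rceil$, the last two terms are $O(\delta^{3/2})$, which is at most $\eta k$ when $C$ is large. Rescaling $\eta$ completes the proof. ■

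## V. Proofs of the Lower Bounds

We defer all measurements to the end. If two final states are at Euclidean distance $\xi$, their output distributions are within $\xi$ in total variation.

### A. Proof of Theorem 3.3

Let $\alpha=\pi/(2\delta+2)$. For integers $u$, define
$$\phi(u)=(\delta+1)^{-1/2}\cos(\alpha u)\quad\text{if }|u|\le\delta,$$
and $\phi(u)=0$ otherwise. Then $\sum_u\phi(u)^2=1$. Since $\phi(u-1)+\phi(u+1)=2\phi(u)\cos\alpha$ on the support of $\phi$, we also have $\sum_u\phi(u)\phi(u+1)=\cos\alpha$.

The curator adds independent noise with law $\phi^2$ to each entry of the table, which always yields a $\delta$-table. Equivalently, it holds one register for each $q$, in the state
$$|\phi_{q^\top x}\rangle=\sum_u\phi(u)\,|q^\top x+u\rangle .$$
A query is then $W=\sum_q|q\rangle\langle q|\otimes W_q$, where $W_q$ adds register $q$ to the answer register.

Let $x$ and $x'$ differ in one item. For each $q$, a planar rotation $V_q$ with $\|V_q-I\|\le\alpha$ maps $|\phi_{q^\top x}\rangle$ to $|\phi_{q^\top x'}\rangle$. The operator $V=\bigotimes_qV_q$ commutes with the analyst's operations. Since $W_q$ touches only one of the curator's registers,
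$$\|WV-VW\|=\max_q\|W_qV_q-V_qW_q\|\le2\alpha .$$
Hence the final states after $T$ queries satisfy $\|\Psi_{x'}-V\Psi_x\|\le2\alpha T$. As $V$ acts only on the curator's registers, the two output distributions are within $2\alpha T$ in total variation.

Now let $x$ be uniform, and put $s=2x-\mathbf 1$ and $\hat s=2\hat x-\mathbf 1$. Pairing data sets that differ in item $i$ gives $\mathbb E[s_is_j\hat s_i\hat s_j]\le2\alpha T$ for $i\ne j$. Success implies $s^\top\hat s\ge\epsilon n$. Therefore
$$\tfrac23\epsilon^2n^2\le\mathbb E(s^\top\hat s)^2\le n+2\alpha Tn^2,$$
which is the claimed bound. ■

### B. Proof of Theorem 3.4

Let $m$ be the least even integer that is at least $2k+10\sqrt k$. Draw $x$ uniformly among the vectors with $m/2$ ones, all in $[m]$. For a query $q$ containing $s$ items of $[m]$, put $y_0(q)=\lfloor s/2\rfloor$. The curator answers $y_0(q)$ if this is within $\delta$ of $q^\top x$, and answers $q^\top x$ otherwise.

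For $s\ge1$, Serfling's inequality for sampling without replacement [21] gives
$$\mathbb P\big(|q^\top x-s/2|\ge\delta\big)\le2\exp\Big(-\frac{2\delta^2m}{s(m+1-s)}\Big)\le2\exp\Big(-\frac{8\delta^2}{m+3}\Big)\triangleq p_0 .$$
So each fixed entry of the table differs from $y_0$ with probability at most $p_0$.

Let $\psi_t$ be the state just before query $t$ when the algorithm is run on $y_0$. Let $\Pi_x$ project onto the queries at which the two tables differ. Replacing the queries one at a time shows that the two final states are within $2\sum_t\|\Pi_x\psi_t\|$ of each other. The expectation of this bound over $x$ is at most $2T\sqrt{p_0}$.

The output on $y_0$ is independent of $x$. The distance on $[m]$ between $x$ and any fixed vector has mean $m/2\ge k+5\sqrt k$ and variance at most $m^2/(4(m-1))\le m/2\le7k$. By Chebyshev's inequality, this output succeeds with probability at most $7/25<1/3$.

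Hence $2/3\le1/3+2T\sqrt{p_0}$. Since $m+3\le2k+10\sqrt k+5$, the theorem follows. ■

## VI. Extension

Consider an alphabet of fixed size $d\ge2$. A table now returns all $d$ counts, each within $\delta$ of the truth. The alphabet size turns out to be the constant in the exponent.

*Theorem 6.1:* Suppose that $\delta\to\infty$, $\delta^{2-1/(d+1)}=o(k)$, and $k\le(1-\epsilon)n/2$. Then both conclusions of Corollary 3.1 hold, with $d\lambda$ in place of $2\lambda$.

*Proof.* For achievability, apply Claim 4.1 to the indicator vector of each category, with $\eta\le1/(5d)$ and with $\min\{2k/d,40\delta^2\}$ in place of $k$. This takes $O((1+\lambda)^9\delta+e^{(1+O(\eta))d\lambda})$ queries.

Round the $d$ estimates to multiples of $1/J$, and group the items by their rounded $d$-tuples. Query each group, and assign it the category with the largest reported count. A group of size $s$ with true counts $n_1,\dots,n_d$ incurs at most $s-\max_ln_l+2\delta$ errors. Its contribution to the $d$ squared errors in (5) is at least
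$$\sum_ln_l(1-n_l/s)\ge s-\max_ln_l .$$
The total number of errors is therefore at most
$$(1-\eta)k+\frac{3dB^2}{2J}+2\delta(J+1)^d .$$
For $J=\lceil\delta^{1/(d+1)}\rceil$, the last two terms are $o(k)$.

For the converse, Theorem 3.3 applies to data sets that use only two categories. To get the exponential bound, repeat Section V-B with $m$ the least multiple of $d$ such that $m(1-1/d)\ge k+k^{2/3}$. Give the items of $[m]$ a uniformly random balanced labeling, fix the other items, and let $y_0$ report the rounded mean counts.

The random part of each count is hypergeometric, with variance at most $(1+o(1))k/(4d)$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [22]. Since $\delta=o(k)$, Bernstein's inequality gives
$$p_0\le2d\,e^{-(2d-o(1))\lambda}.$$
A fixed guess agrees with $m/d$ items of $[m]$ on average, with standard deviation $O(\sqrt m)$, so it succeeds with probability $o(1)$. Hence $T=\Omega(p_0^{-1/2})$, as required. ■

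## Appendix A: Proof of Lemma 4.4

We first find a tilted law on restrictions under which $\Gamma$ is large on average, and then change measure to $P_0$.

Extend $h$ multilinearly to $[-1,1]^n$. Since $h$ is odd, $h(0)=0$. Put
$$\zeta=\|z\|_2,\qquad\tau=\frac{2\delta+2\zeta}{\zeta^2}.$$
As $\zeta\ge r$ and $0.45k\le r^2\le20\delta^2$, we have $\tau\le25\delta/k\le\eta$.

Let $a$ have independent $\pm1$ coordinates with mean $\tau z$. Then $a^\top z$ has mean $2\delta+2\zeta$ and variance at most $\zeta^2$. It exceeds $2\delta$ with probability at least $3/4$, and in that case $h(a)=1$ whatever the noise is. Thus $h(\tau z)\ge1/2$. By the mean value theorem, some $s\in(0,\tau)$ satisfies
$$z^\top\nabla h(sz)\ge\frac1{2\tau}\ge\frac k{50\delta}.$$

Let $P_s$ be the product law with
$$P_s(\rho_j=0)=\eta,\qquad P_s(\rho_j=\pm1)=\frac{1-\eta\pm sz_j}2 ,$$
so that $\rho$ has mean $sz$. We have $(w_\rho)_j=\mathbb 1\{\rho_j=0\}\,\partial_jh(\rho)$, and $\partial_jh$ is multilinear and does not depend on coordinate $j$. Hence
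$$\mathbb E_{P_s}\Gamma=\eta\,z^\top\nabla h(sz)\ge4\theta .$$
Since $\Gamma\le B$ always, the event $E=\{\Gamma\ge2\theta\}$ has $P_s(E)\ge2\theta/B=\Omega(1/\lambda)$.

The likelihood ratio $P_s/P_0$ is $\ell=\prod_j(1+\rho_jb_j)$, where $b_j=sz_j/(1-\eta)$ and $|b_j|\le2\eta$. For $|v|\le2\eta$, Taylor's theorem gives
$$(1+v)^{1+\eta}\le1+(1+\eta)v+\frac{\eta(1+\eta)}{2(1-2\eta)}\,v^2 .$$
Since each $\rho_j$ has mean zero under $P_0$,
$$\mathbb E_{P_0}\ell^{1+\eta}\le\exp\Big(\frac\eta2(1+O(\eta))\tau^2\zeta^2\Big).$$
Hölder's inequality now yields
$$P_0(E)\ge P_s(E)^{1+1/\eta}\big(\mathbb E_{P_0}\ell^{1+\eta}\big)^{-1/\eta}\ge P_s(E)^{1+1/\eta}\,e^{-(1+O(\eta))\tau^2\zeta^2/2}.$$
The prefactor is $\Omega(e^{-\eta\lambda})$. Finally,
$$\tau^2\zeta^2\le\Big(\frac{2\delta}r+2\Big)^2\le\frac{8(1+\eta)}{1-\eta}\lambda+4\Big(1+\frac1\eta\Big),$$
which gives the lemma. ■

## Appendix B: Proof of Lemma 4.5

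Write $w=w_\rho$, and set
$$G=\frac\theta{100B},\qquad M=\lceil8G^{-2}\ln(4B^2)\rceil=O(\lambda^2\ln(2\delta)).$$
Draw $M$ independent uniform points $a$. For each free coordinate $j$, let $\tilde w_j$ be the empirical mean of $h_\rho(a)a_j$. For the other coordinates, put $\tilde w_j=0=w_j$.

Let $v$ be $\tilde w$ with its entries clipped to $[-G,G]$. Draw $b\in\{\pm1\}^n$ with independent entries of mean $v/G$, and output $G\,R(b)$. The error is
$$G\,R(b)-w^\top z=G\nu(b)+(Gb-v)^\top z+(\tilde w-w)^\top z+(v-\tilde w)^\top z .$$
The first term is at most $2\delta G\le GB$ in absolute value. The second and third are centered, with standard deviations at most $GB$ and $B/\sqrt M\le GB$. Together, these three terms have expected absolute value at most $3\theta/100$.

For the last term, note that
$$|v_j-\tilde w_j|\le\big(|w_j|-\tfrac G2\big)_++\big(|\tilde w_j-w_j|-\tfrac G2\big)_+\le\frac{w_j^2}{2G}+2\cdot\mathbb 1\big\{|\tilde w_j-w_j|>\tfrac G2\big\}.$$
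By Hoeffding's inequality, the indicator has mean at most $2e^{-MG^2/8}$. Using $\|w\|_2\le1$, $\|z\|_\infty\le1$, $\|z\|_1\le B^2$ and (4), we get
$$\mathbb E|(v-\tilde w)^\top z|\le\frac1{2G}+4B^2e^{-MG^2/8}\le\frac{50B}\theta+1\le\frac{2\theta}{100}.$$
The expected absolute error is thus at most $\theta/20$. Markov's inequality completes the proof. ■

## Appendix C: Proof of Lemma 4.6

Let $F=\frac\theta2\mathcal Sh_\rho$, and put
$$m_j=\mathbb E\sin(2D_jF),\qquad f_j=\mathbb E\sin^2(D_jF).$$
By Lemma 4.1,
$$\mathbb E[2D_jF]=\theta(w_\rho)_j,\qquad\sum_jf_j\le\sum_j\mathbb E(D_jF)^2\le\theta^2/4 .$$
Since $|\sin t-t|\le t^2/2$ and $\|z\|_\infty\le1$,
$$\sum_jm_jz_j\ge\theta\,\Gamma(\rho)-2\sum_j\mathbb E(D_jF)^2\ge\theta^2/2 .$$

A sign vector therefore correlates with $z$, but its squared norm is $n$. We use flags to make it sparse. Take a sign vector from one copy of $|F\rangle$ and flag vectors from the other $N$ copies. Let $u$ agree with the sign vector on the coordinates flagged at least once, and vanish elsewhere. By Lemma 4.2,
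$$\mathbb Eu_j=m_j\big(1-(1-f_j)^N\big),\qquad\mathbb E\|u\|_2^2\le N\sum_jf_j\le N\theta^2/4 .$$
By the Cauchy–Schwarz inequality, $|m_j|\le2\sqrt{f_j}$. Hence
$$|m_j|(1-f_j)^N\le2\sqrt{f_j}\,e^{-Nf_j}\le N^{-1/2},$$
and so
$$\mathbb E\,u^\top z\ge\frac{\theta^2}2-\frac{B^2}{\sqrt N}\ge\frac{\theta^2}4 .$$

Let $\mu'$ be the Euclidean projection of $\mu+u/N$ onto $\mathcal K$. Since $\mathcal K$ is convex and contains $x$,
$$\mathbb E\|x-\mu'\|_2^2\le\|z\|_2^2-\frac2N\,\mathbb E\,u^\top z+\frac1{N^2}\,\mathbb E\|u\|_2^2\le\|z\|_2^2-\frac{\theta^2}{4N}.\qquad■$$
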